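# A Short Proof of the Characterization of Lipschitzian Stability in Optimization and Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev, Hager, Malanowski and Veliov studied two canonically perturbed problems: a program in a Hilbert space with finitely many inequality constraints, and an optimal control problem with inequality control constraints. The data are twice continuously differentiable, and the optimality system is Lipschitz in the parameter. They showed that Aubin continuity and Lipschitzian localization of the stationary point map, each combined with local optimality of the nearby stationary points, are equivalent to surjectivity of the active constraint gradients together with a strong second-order sufficient condition. We give one elementary proof that covers both problems and all the implications. The passage from $L^\infty$ to $L^2$ is made by an identity for quadratic forms, and the passage back by splicing two solutions along a measurable set.

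**Mathematics Subject Classifications (2020):** 49J53, 90C31, 49K40.

**Key words:** Aubin continuity, Lipschitzian localization, two-norm discrepancy, mathematical programming, optimal control.

## 1. Introduction

This paper gives a new proof of the main result of Dontchev, Hager, Malanowski and Veliov [3], which is stated there as Theorem 4.1 for mathematical programs and as Theorem 5.1 for optimal control. The result says that, under canonical perturbations, the following are equivalent:

- **(i)** the stationary point map is Aubin continuous at the reference point, and all nearby points of its graph give local solutions;
- **(ii)** this map has a Lipschitzian localization at the reference point, and all nearby points of its graph give local solutions;
- **(iii)** the surjectivity condition (S) and the strong second-order sufficient condition (SSOSC) hold at the reference point.

In finite dimensions, (iii) ⇒ (ii) is due to Robinson [12] and the equivalence is in Dontchev and Rockafellar [6]; see also [1]. The recent extensions in [7, 11] are finite-dimensional as well. Sufficient conditions for Lipschitzian stability in infinite dimensions were developed in [2, 4], and their necessity in optimal control was studied in [5].

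The difficulty in optimal control is that stability is measured in $L^\infty$ and coercivity in $L^2$. The proof of (i) ⇒ (iii) in [3] first linearizes the optimality system by a set-valued inverse mapping theorem. It then combines a second-order necessary condition and a pointwise invertibility lemma, both from [5], with spectral theory and the Fredholm alternative. The converse is quoted in [3] for programs and is not written out for control problems. Its customary proof derives a pointwise Legendre–Clebsch condition and analyzes a finite-dimensional program at each time, cf. [2, 4].

We need none of these tools. In particular, we neither use nor reprove the metric space theorems of [3]. Two short arguments take their place.

- Lemma 2.1 obtains $L^2$ coercivity directly from difference quotients of stationary points. It is a relative of the theorem of Krein [9] and Lax [10] that a symmetric operator bounded in a stronger norm is bounded in the Hilbert norm. We prove it from a one-line identity.
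- Lemma 3.1 turns an $L^2$ Lipschitz estimate into an $L^\infty$ estimate by applying it to a solution spliced from two others.

We are not aware of an earlier use of these arguments for this problem. The other ideas are known. The perturbation to a strictly complementary point is taken from [3], which follows [5]. The contraction argument is Robinson's [12]. Convexification by an augmented Lagrangian is classical, see [8]. All of these steps are carried out below. Beyond calculus in Banach spaces and basic facts on differential equations, we use only projection onto a convex set and the contraction principle.

Section 2 introduces a model problem and proves (i) ⇒ (iii) for it. Section 3 proves (iii) ⇒ (ii). Sections 4 and 5 check that the two problems of [3] are instances of the model. Remarks 4.1 and 5.1 make explicit two points that are tacit in the statements of [3].

## 2. Aubin Continuity

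**DEFINITION 2.1.** Let $\Gamma$ be a set-valued map between normed spaces and let $z_0\in\Gamma(p_0)$. The map is *Aubin continuous* at $(p_0,z_0)$ with constant $M>0$ if there are neighborhoods $\mathcal P$ of $p_0$ and $\mathcal Z$ of $z_0$ such that, whenever $p,p'\in\mathcal P$ and $z\in\Gamma(p)\cap\mathcal Z$, some $z'\in\Gamma(p')$ satisfies $\|z-z'\|\le M\|p-p'\|$. It has a *Lipschitzian localization* at $(p_0,z_0)$ if, for some such neighborhoods, $p\mapsto\Gamma(p)\cap\mathcal Z$ is a Lipschitz continuous function on $\mathcal P$.

The second property implies the first, so (ii) ⇒ (i) always holds.

Let $T$ be either $[0,1]$ with Lebesgue measure or a single point of mass one. Let $E$ be a real Hilbert space, finite-dimensional if $T=[0,1]$. For functions on $T$ with values in $E$, $\mathbf R^k$ or $E\times\mathbf R^k$, we write $|\cdot|$ for the pointwise Hilbert norm, $\|\cdot\|$ for the $L^\infty$ norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Thus $\|v\|_2\le\|v\|$. Operator norms are denoted in the same way. Neighborhoods, limits and derivatives refer to $L^\infty$ unless stated otherwise. A measurable set $e\subset T$ has measure $|e|$, and $1_e$ is multiplication by its indicator.

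The model problem, in the variable $u\in L^\infty(T;E)$, is

$$
\begin{aligned}
&\text{minimize } && F(u,p):=\bar F(u,\omega)+\langle\vartheta,u\rangle\\
&\text{subject to } && G(u,p):=\bar G(u,\omega)+\chi\le0\quad\text{a.e.}
\end{aligned}\tag{1}
$$

Here $G$ takes values in $L^\infty(T;\mathbf R^k)$. The parameter is $p=(\omega,\vartheta,\chi)$, where $\omega$ lies in a normed space, $(\vartheta,\chi)\in L^\infty$, and $\|p\|=\|\omega\|+\|(\vartheta,\chi)\|$. For $z=(u,\nu)\in L^\infty(T;E\times\mathbf R^k)$ put
$$L(z,p)=F(u,p)+\langle\nu,G(u,p)\rangle .$$
We assume the following near a reference point $(z_0,p_0)$.

**(A1)** $F$ and $G$ are twice continuously Fréchet differentiable in $u$. The derivative of $L$ in $z$ has the form $\langle\Phi(z,p),\cdot\rangle$, where $\Phi=(\nabla_uL,G)$ takes values in $L^\infty$ and is Lipschitz in $p$, uniformly in $z$.

**(A2)** $\Phi$ is Fréchet differentiable in $z$. Its derivative extends to a bounded operator on $L^2$ and is continuous in $(z,p)$ in both operator norms.

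Being a Hessian, this derivative is self-adjoint:
$$
\nabla_z\Phi(z,p)=\begin{bmatrix}A(z,p)&B(u,p)^*\\ B(u,p)&0\end{bmatrix}.
$$
It does not depend on $(\vartheta,\chi)$. We denote its value at $(z_0,p_0)$ by $\mathcal A$, and the blocks of $\mathcal A$ by $A$ and $B$.

**(A3)** $B$ is multiplication by a bounded measurable family $B(t):E\to\mathbf R^k$. There is a constant $c$ such that $\|1_eA-A1_e\|_2\le c|e|^{1/2}$ for every measurable $e\subset T$.

Let $\Sigma(p)$ be the set of solutions $z$ of the optimality system
$$
\Phi(z,p)\in\{0\}\times\mathcal N_{\mathbf R^k_+}(\nu)\quad\text{a.e.},\tag{2}
$$
where $\mathcal N$ denotes the normal cone, which is empty at points outside the set. Assume that $z_0\in\Sigma(p_0)$. Put $G_0=G(u_0,p_0)$ and, for $\alpha,\beta>0$,
$$
I_\alpha(t)=\{i\mid G_0^i(t)\ge-\alpha\},\qquad J_\beta(t)=\{i\mid\nu_0^i(t)>\beta\}.\tag{3}
$$
By complementarity, $J_\beta\subset I_\alpha$. We identify an index set with the corresponding coordinate projection in $\mathbf R^k$. The conditions in (iii) are:

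**(S)** *There are $\alpha,\eta>0$ such that $|B(t)^*I_\alpha(t)\lambda|\ge\eta|I_\alpha(t)\lambda|$ for a.e. $t$ and all $\lambda\in\mathbf R^k$.*

**(SSOSC)** *There are $\beta,\gamma>0$ such that $\langle Av,v\rangle\ge\gamma\|v\|_2^2$ for all $v\in L^2$ with $J_\beta Bv=0$.*

**PROPERTY 2.1.** Let (S) hold and let $D=J_\beta$ for any $\beta>0$. The orthogonal projection $\Xi(t)$ of $E$ onto $\ker D(t)B(t)$ is measurable in $t$ and satisfies
$$
\Xi B^*D=0,\qquad |v-\Xi v|\le\eta^{-1}|DBv|.\tag{4}
$$

Indeed, $\Xi=\mathrm{Id}-B^*D(DBB^*D+\mathrm{Id}-D)^{-1}DB$, where the inverse exists by (S). Writing $v-\Xi v=B^*D\lambda$, we get $|v-\Xi v|^2=(D\lambda)^{\mathsf T}DBv\le\eta^{-1}|v-\Xi v|\,|DBv|$.

The next lemma is the passage from $L^\infty$ to $L^2$.

**LEMMA 2.1.** *Let $V$ be a linear subspace of $L^\infty(T;E)$, let $M>0$, and let $C:V\to V$ be linear and symmetric with respect to $\langle\cdot,\cdot\rangle$. Suppose that for every $a\in V$ there are $w_n\in V$ with*
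$$
\|w_n\|\le M\|a\|,\qquad Cw_n\to a,\qquad\liminf_n\,\langle Cw_n,w_n\rangle\ge0.\tag{5}
$$
*Then $\langle Cv,v\rangle\ge M^{-1}\|v\|_2^2$ for all $v\in V$.*

*Proof.* Taking $a=Cv$ shows that $C$ is nonnegative:
$$
\langle Cv,v\rangle=\lim\langle Cw_n,v\rangle=\lim\langle w_n,Cv\rangle=\lim\langle w_n,Cw_n\rangle\ge0 .
$$
Fix $0<\gamma<1/M$ and put
$$
Q(v)=\langle Cv,v\rangle-\gamma\|v\|_2^2,\qquad m=-\inf\{Q(v)\mid v\in V,\ \|v\|\le1\}\in[0,\gamma].
$$
Expanding the right-hand side verifies the identity
$$
Q(v)-Q(w)=\langle C(v-w),v-w\rangle+\gamma\|v-w\|_2^2+2\langle Cw-\gamma v,\,v-w\rangle .
$$
Let $\|v\|\le1$ and insert $w=w_n$ from (5) with $a=\gamma v$. The first two terms on the right are nonnegative and the third tends to zero. Since $Q(w_n)\ge-m\|w_n\|^2\ge-m(\gamma M)^2$, we obtain $Q(v)\ge-m(\gamma M)^2$. Hence $m\le m(\gamma M)^2$, which forces $m=0$. Now let $\gamma\uparrow1/M$. □

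**THEOREM 2.1.** *Let* (A1)–(A3) *hold and let $\Sigma$ be Aubin continuous at $(p_0,z_0)$. Suppose that $u$ is a local solution of* (1) *for every $(p,u,\nu)\in\operatorname{graph}\Sigma$ near $(p_0,z_0)$. Then* (S) *and* (SSOSC) *hold.*

*Proof.* Let $M$ be the Aubin constant, let $\varepsilon>0$ be small, and let $D$ be either $I_\varepsilon$ or $J_\varepsilon$. With $\varepsilon$ added or subtracted in every component, define
$$
\hat\nu=D(\nu_0+\varepsilon),\qquad\hat G=(\mathrm{Id}-D)(G_0-\varepsilon),
$$
$$
\hat z=(u_0,\hat\nu),\qquad\hat p=p_0+\bigl(0,\,-B^*(\hat\nu-\nu_0),\,\hat G-G_0\bigr).
$$
Then $\Phi(\hat z,\hat p)=(0,\hat G)$, so $\hat z\in\Sigma(\hat p)$. For either choice of $D$, all components of $\hat\nu-\nu_0$ and $\hat G-G_0$ are at most $\varepsilon$ in absolute value. Thus, for small $\varepsilon$, the point $(\hat p,\hat z)$ is interior to the neighborhoods in the hypotheses, and $\hat A:=A(\hat z,\hat p)$ satisfies
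$$\|\hat A-A\|_2\le1/(2M).\tag{6}$$

Given $(a,b)\in L^\infty$, put $p_n=\hat p-(0,a,b)/n$. For large $n$, Aubin continuity supplies
$$
z_n=(u_n,\nu_n)=\hat z+(v_n,\mu_n)/n\in\Sigma(p_n),\qquad\|(v_n,\mu_n)\|\le M\|(a,b)\|.
$$
We have $\hat\nu^i\ge\varepsilon$ for $i\in D$ and $\hat G^i\le-\varepsilon$ for $i\notin D$. For large $n$, complementarity therefore gives
$$
DG(u_n,p_n)=0,\qquad\mu_n=D\mu_n.\tag{7}
$$
By differentiability,
$$
n\bigl[\Phi(z_n,p_n)-\Phi(\hat z,\hat p)\bigr]=(\hat Av_n+B^*\mu_n-a,\ Bv_n-b)+o(1).
$$
The first component on the left vanishes, and the second is annihilated by $D$. Hence
$$
\hat Av_n+B^*D\mu_n\to a,\qquad DBv_n\to Db.\tag{8}
$$

*Proof of* (S). Take $D=I_\varepsilon$ and fix $\lambda\in\mathbf R^k$. Use $a=0$ and $b=D\lambda/|D\lambda|$, with $b=0$ where $D\lambda=0$. By (8),
$$
|D\lambda|=\lambda^{\mathsf T}Db=\lim\lambda^{\mathsf T}DBv_n\le M|B^*D\lambda|\quad\text{a.e.}
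$$
One null set serves for all rational $\lambda$, and hence for all $\lambda$. This is (S).

*Proof of* (SSOSC). Take $D=J_\varepsilon$, and let $\Xi$ be as in Property 2.1. Put
$$V=\{v\in L^\infty\mid DBv=0\},\qquad C=\Xi\hat A|_V .$$
Then $\langle Cv,w\rangle=\langle\hat Av,w\rangle$ on $V$, so $C$ is symmetric. For $a\in V$ and $b=0$, set $w_n=\Xi v_n$. By (4) and (8),
$$\|w_n\|\le M\|a\|,\qquad w_n-v_n\to0,\qquad Cw_n\to a .$$
Since $b=0$, the point $u_n$ is feasible for $\hat p$, and $\langle\hat\nu,G(u_n,\hat p)\rangle=0$ by (7). As $u_0$ is a local solution for $\hat p$, Taylor's formula gives, for large $n$,
$$
\begin{aligned}
0\le2n^2\bigl[F(u_n,\hat p)-F(u_0,\hat p)\bigr]&=2n^2\bigl[L(u_n,\hat\nu,\hat p)-L(u_0,\hat\nu,\hat p)\bigr]\\
&=\langle\hat Av_n,v_n\rangle+o(1)=\langle Cw_n,w_n\rangle+o(1).
\end{aligned}
$$
Thus (5) holds. Lemma 2.1 and (6) yield $\langle Av,v\rangle\ge\|v\|_2^2/(2M)$ on $V$. Every $v\in L^2$ with $DBv=0$ is the $L^2$ limit of the functions $1_{\{|v|\le n\}}v\in V$. So (SSOSC) holds with $\beta=\varepsilon$. □

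## 3. Lipschitzian Localization

Throughout this section (A1)–(A3), (S) and (SSOSC) hold, and $D=J_\beta$.

**PROPERTY 3.1.** For some $\rho>0$, the operator $A_\rho=A+\rho B^*DB$ satisfies $\langle A_\rho v,v\rangle\ge\frac\gamma2\|v\|_2^2$ for all $v\in L^2$.

Indeed, write $v=w+d$ with $w=\Xi v$. Then
$$
\langle Av,v\rangle\ge\gamma\|w\|_2^2-2\|A\|_2\|w\|_2\|d\|_2-\|A\|_2\|d\|_2^2\ge\tfrac\gamma2\|v\|_2^2-c_1\|d\|_2^2,
$$
where $c_1=\gamma/2+\|A\|_2+2\|A\|_2^2/\gamma$. By (4), we can take $\rho=c_1/\eta^2$.

Define the cone $K(t)=K^1(t)\times\dots\times K^k(t)$ by
$$
K^i(t)=\begin{cases}\mathbf R,&i\in J_\beta(t),\\ \mathbf R_+,&i\in I_\alpha(t)\setminus J_\beta(t),\\ \{0\},&i\notin I_\alpha(t).\end{cases}
$$
The next lemma contains the passage from $L^2$ back to $L^\infty$.

**LEMMA 3.1.** *For every $r\in L^2(T;E\times\mathbf R^k)$ the inclusion*
$$
\mathcal Az+r\in\{0\}\times\mathcal N_K(\nu)\quad\text{a.e.}\tag{9}
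$$
*has a unique solution $z=(u,\nu)=Z(r)$ in $L^2$. The map $Z$ takes $L^\infty$ into itself and is Lipschitz continuous in the $L^\infty$ norm.*

*Proof.* Let $r=(a,b)$. The second component of (9) forces $DBu=-Db$. Given this, the first component is equivalent to
$$u=-A_\rho^{-1}(B^*\nu+a'),\qquad a'=a+\rho B^*Db .$$
Put $R=BA_\rho^{-1}B^*$ and $d=b-BA_\rho^{-1}a'$. Eliminating $u$ leaves $d-R\nu\in\mathcal N_K(\nu)$ a.e. Equivalently,
$$
\nu\in\mathcal K,\qquad\langle R\nu-d,\nu'-\nu\rangle\ge0\quad\text{for all }\nu'\in\mathcal K,\tag{10}
$$
where $\mathcal K=\{\nu\in L^2\mid\nu(t)\in K(t)\text{ a.e.}\}$ is a closed convex subset of $I_\alpha L^2$.

The operator $A_\rho^{-1}$ is coercive, so by (S) the form $\langle R\,\cdot,\cdot\rangle$ is an equivalent inner product on $I_\alpha L^2$. In this inner product, (10) says that $\nu$ is the projection onto $\mathcal K$ of the vector representing $\langle d,\cdot\rangle$. Therefore $Z$ is well defined and Lipschitz in $L^2$, say with constant $\ell$, and $Z(0)=0$.

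Now let $r,r'\in L^\infty$, and put $z=Z(r)$, $z'=Z(r')$ and $\zeta=z-z'$. For a measurable $e\subset T$, define
$$
z''=z'+1_e\zeta,\qquad r''=r'+1_e(r-r')+(1_e\mathcal A-\mathcal A1_e)\zeta .
$$
The pair $(z'',\mathcal Az''+r'')$ equals $(z,\mathcal Az+r)$ on $e$ and $(z',\mathcal Az'+r')$ off $e$. Since (9) is a pointwise condition on this pair, $z''=Z(r'')$. The $L^2$ estimate, used twice, and (A3) give
$$
\|1_e\zeta\|_2\le\ell\|r''-r'\|_2\le\ell|e|^{1/2}\bigl(\|r-r'\|+c\|\zeta\|_2\bigr)\le\kappa|e|^{1/2}\|r-r'\|,
$$
where $\kappa=\ell(1+c\ell)$. For $e=\{t\mid|\zeta(t)|>\kappa\|r-r'\|\}$, this is possible only if $|e|=0$. Hence $\|Z(r)-Z(r')\|\le\kappa\|r-r'\|$. Taking $r'=0$ shows that $Z(r)\in L^\infty$. □

**THEOREM 3.1.** *Let* (A1)–(A3), (S) *and* (SSOSC) *hold. Then $\Sigma$ has a Lipschitzian localization at $(p_0,z_0)$, and $u$ is a local solution of* (1) *for every $(p,u,\nu)\in\operatorname{graph}\Sigma$ near $(p_0,z_0)$.*

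*Proof.* For $(z,p)$ near $(z_0,p_0)$ we have $\nu^i>0$ for $i\in J_\beta$ and $G^i(u,p)<0$ for $i\notin I_\alpha$. Replacing $\mathbf R^k_+$ by $K$ in (2) then changes nothing: both versions say that $G^i=0$ in the first case and that $\nu^i=0$ in the second. Locally, therefore, (2) is the fixed point equation
$$
z=\Lambda_p(z):=Z\bigl(\Phi(z,p)-\mathcal Az\bigr).
$$
Choose a small $\delta>0$ and then a neighborhood of $p_0$ such that, for $\|z-z_0\|\le\delta$ and $p$ in that neighborhood,
$$
\kappa\|\nabla_z\Phi(z,p)-\mathcal A\|\le\tfrac12,\qquad\kappa\|\Phi(z_0,p)-\Phi(z_0,p_0)\|\le\tfrac\delta2 .
$$
On this ball $\Lambda_p$ has Lipschitz constant $1/2$, and it moves the center $z_0=\Lambda_{p_0}(z_0)$ by at most $\delta/2$. So it has exactly one fixed point $z(p)$ in the ball, and
$$\|z(p)-z(p')\|\le2\kappa\|\Phi(z(p),p)-\Phi(z(p),p')\|.$$
By (A1), $z(\cdot)$ is a Lipschitzian localization of $\Sigma$.

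To prove optimality, let $(\bar u,\bar\nu)=z(p)$ and consider
$$
\Psi(u)=L(u,\bar\nu,p)+\tfrac\rho2\|DG(u,p)\|_2^2=F(u,p)+\bigl\langle\bar\nu+\tfrac\rho2DG(u,p),\,G(u,p)\bigr\rangle .
$$
Since $DG(\bar u,p)=0$, we have $\Psi'(\bar u)=0$ and $\Psi(\bar u)=F(\bar u,p)$. The Hessian of $\Psi$ at $u$ is
$$
A\bigl(u,\bar\nu+\rho DG(u,p),p\bigr)+\rho B(u,p)^*DB(u,p).
$$
By (A2) and $DG_0=0$, it tends to $A_\rho$ in the $L^2$ operator norm as $(u,p)\to(u_0,p_0)$. Moreover, $\bar\nu\ge0$, and $\nu_0^i>\beta$ for $i\in D$. Hence there is an open ball $U$ about $u_0$ such that, for all $p$ near $p_0$, the point $\bar u$ lies in $U$, the function $\Psi$ is convex on $U$, and $\bar\nu+\frac\rho2DG(u,p)\ge0$ for $u\in U$. Every feasible $u\in U$ then satisfies
$$
F(u,p)\ge\Psi(u)\ge\Psi(\bar u)=F(\bar u,p).\qquad\square
$$

## 4. Mathematical Programming

Let $E$ be a real Hilbert space. For $p=(\omega,\vartheta,\chi)\in\mathbf R^l\times E\times\mathbf R^k$, consider the program
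$$
\text{minimize }g_0(u,\omega)+\langle\vartheta,u\rangle\quad\text{subject to }g_i(u,\omega)+\chi_i\le0,\quad i=1,\dots,k.\tag{11}
$$
The variables $(x,y,u,p,q)$ of [3, Section 4] are our $(u,\nu,\omega,\vartheta,-\chi)$.

Near $(u_0,\omega_0)$, let each $g_i$ be twice Fréchet differentiable in $u$, with first and second derivatives continuous in $(u,\omega)$. Let $\nabla_ug_0,\dots,\nabla_ug_k$ and $g_1,\dots,g_k$ be Lipschitz in $\omega$, uniformly in $u$. Denote by $S_{\rm KKT}(p)$ the set of Karush–Kuhn–Tucker pairs $(u,\nu)$ of (11), and let $z_0=(u_0,\nu_0)\in S_{\rm KKT}(p_0)$.

Here (S) means that the derivative of the active constraints at the reference point is surjective. Condition (SSOSC) means that $\nabla^2_{uu}L(z_0,p_0)$ is coercive on the common kernel of the derivatives of the constraints with $\nu_0^i>0$.

**THEOREM 4.1** ([3, Theorem 4.1]). *Under these assumptions, the following are equivalent:*

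(i) *$S_{\rm KKT}$ is Aubin continuous at $(p_0,z_0)$, and $u$ solves* (11) *locally whenever $(p,u,\nu)\in\operatorname{graph}S_{\rm KKT}$ is close enough to $(p_0,z_0)$;*

(ii) *$S_{\rm KKT}$ has a Lipschitzian localization at $(p_0,z_0)$, and the same local optimality property holds;*

(iii) (S) *and* (SSOSC) *hold at $(p_0,z_0)$.*

*Proof.* Let $T$ be a single point. The two norms coincide, so (A1) and (A2) follow from the assumptions. Condition (A3) holds with $c=0$.

For small $\alpha$ and $\beta$, the set $I_\alpha$ is the active set and $J_\beta=\{i\mid\nu_0^i>0\}$. The two conditions of Section 2 persist when $\alpha$ and $\beta$ decrease. Also, a bounded operator into a finite-dimensional space is surjective exactly when its adjoint is bounded below. So those conditions agree with the present ones, and Theorems 2.1 and 3.1 apply. □

*Remark 4.1.* The standing assumptions in [3, Section 4] mention Lipschitz dependence on $\omega$ only for the gradients. It is also used there for the constraint functions, through hypothesis (b) of Corollary 2.4, and it cannot be omitted. The problem of minimizing $u^2/2+\vartheta u$ subject to $u+1+\sqrt{|\omega|}+\chi\le0$ satisfies (iii) at $p_0=0$, but its solution for $\vartheta=\chi=0$ is $-1-\sqrt{|\omega|}$. Our proof of (i) ⇒ (iii) keeps $\omega$ fixed and does not use this hypothesis. The constraint qualification (12) of [3] is not needed in either direction.

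## 5. Optimal Control

Consider the problem
$$
\begin{aligned}
&\text{minimize }\int_0^1\bigl[\varphi(x,u,h)+\vartheta^{\mathsf T}u+\psi^{\mathsf T}x\bigr]\,dt\\
&\text{subject to }\ \dot x=f(x,u,h)-\xi,\quad x(0)=0,\quad g(u,h)+\chi\le0\quad\text{a.e.},
\end{aligned}\tag{12}
$$
where $x\in W^{1,\infty}(0,1;\mathbf R^n)$ and $u\in L^\infty(0,1;\mathbf R^m)$. The functions $\varphi$, $f$ and $g$ are twice continuously differentiable, and $g$ takes values in $\mathbf R^k$. In the parameter $p=(h,\xi,\psi,\vartheta,\chi)$, the component $h$ lies in $\mathbf R^d$ and the others lie in $L^\infty$.

Put $H=\varphi+q^{\mathsf T}f$ and $\tilde H=H+\nu^{\mathsf T}g$, and denote partial derivatives by subscripts. Let $S_{\rm P}(p)$ be the set of $w=(x,u,q,\nu)\in W^{1,\infty}\times L^\infty\times W^{1,\infty}\times L^\infty$ that satisfy, almost everywhere,
$$
\dot x=f(x,u,h)-\xi,\quad x(0)=0,\qquad-\dot q=H_x(x,u,q,h)+\psi,\quad q(1)=0,\tag{13}
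$$
$$
\tilde H_u(x,u,q,\nu,h)+\vartheta=0,\qquad g(u,h)+\chi\in\mathcal N_{\mathbf R_+^k}(\nu).\tag{14}
$$

Fix $w_0\in S_{\rm P}(p_0)$. Define $I_\alpha$ and $J_\beta$ by (3) with $G_0=g(u_0,h_0)+\chi_0$, and put $B(t)=g_u(u_0(t),h_0)$. Condition (S) reads as in Section 2. Condition (SSOSC) requires constants $\beta,\gamma>0$ such that
$$
\int_0^1\bigl[y^{\mathsf T}H_{xx}y+2y^{\mathsf T}H_{xu}v+v^{\mathsf T}\tilde H_{uu}v\bigr]\,dt\ge\gamma\|v\|_2^2\tag{15}
$$
for all $(y,v)\in W^{1,2}\times L^2$ with $J_\beta Bv=0$ and
$$
\dot y=f_xy+f_uv,\qquad y(0)=0.\tag{16}
$$
The derivatives in this condition are evaluated at $(w_0,p_0)$.

*Remark 5.1.* The formula for the $\alpha$-active set in [3] is written without $\chi_0$. We measure activity by the full constraint value $g(u_0,h_0)+\chi_0$, as is needed when $\chi_0\ne0$.

**THEOREM 5.1** ([3, Theorem 5.1]). *Under these assumptions, the following are equivalent:*

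(i) *$S_{\rm P}$ is Aubin continuous at $(p_0,w_0)$, and $(x,u)$ solves* (12) *locally whenever $(p,x,u,q,\nu)\in\operatorname{graph}S_{\rm P}$ is close enough to $(p_0,w_0)$;*

(ii) *$S_{\rm P}$ has a Lipschitzian localization at $(p_0,w_0)$, and the same local optimality property holds;*

(iii) (S) *and* (SSOSC) *hold at $(p_0,w_0)$.*

*Proof.* Let $T=[0,1]$, $E=\mathbf R^m$ and $\omega=(h,\xi,\psi)$. For $(u,\omega)$ near $(u_0,\omega_0)$, the Cauchy problems (13) have unique solutions $x(u,\omega)$ and $q(u,\omega)$. These are $C^1$ maps into $W^{1,\infty}$, by the classical implicit function theorem. Substituting $x(u,\omega)$ turns (12) into a problem of the form (1) with the same local solutions.

In the following computation, derivatives are evaluated at the current point $(z,p)$. The derivative of $x(\cdot,\omega)$ in the direction $v$ is the solution $y=\mathcal Sv$ of (16). Integration by parts shows that
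$$
-\dot\pi=f_x^{\mathsf T}\pi+\sigma,\quad\pi(1)=0\qquad\Longrightarrow\qquad\mathcal S^*\sigma=f_u^{\mathsf T}\pi.\tag{17}
$$
Taking $\pi=q$ and $\sigma=\varphi_x+\psi$ gives $\nabla_uL=\tilde H_u+\vartheta$. Thus (2) is exactly (14). Moreover, $\Phi$ is $C^1$ in $(z,p)$ as a map into $L^\infty$. This gives (A1) and the $L^\infty$ part of (A2).

The derivative of $q(\cdot,\omega)$ in the direction $v$ solves the equation in (17) with $\sigma=H_{xx}\mathcal Sv+H_{xu}v$. Differentiating $\nabla_uL$ therefore yields
$$
A(z,p)=\tilde H_{uu}+\bigl[H_{ux}\mathcal S+\mathcal S^*H_{xu}+\mathcal S^*H_{xx}\mathcal S\bigr],\qquad B(u,p)=g_u.\tag{18}
$$
In particular, $\langle Av,v\rangle$ is the integral in (15), so the two versions of (SSOSC) agree.

The operator $\mathcal S$ is an integral operator. Its kernel is $Y(t)Y(s)^{-1}f_u(s)$ for $s<t$ and zero otherwise, where $\dot Y=f_xY$ and $Y(0)=\mathrm{Id}$. Hence the bracket in (18) is an integral operator with a bounded kernel $N(t,s)$. This kernel and the matrices $\tilde H_{uu}$ and $g_u$ depend continuously on $(z,p)$ in the essential supremum norm, which gives the $L^2$ part of (A2).

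Multiplication operators commute with $1_e$. So $1_eA-A1_e$ has the kernel $(1_e(t)-1_e(s))N(t,s)$, which vanishes outside a set of measure at most $2|e|$. By the Cauchy–Schwarz inequality,
$$
\|1_eA-A1_e\|_2\le(2|e|)^{1/2}\operatorname*{ess\,sup}_{t,s}|N(t,s)|.
$$
This is (A3).

Finally, the map $(p,u,\nu)\mapsto(p,x(u,\omega),u,q(u,\omega),\nu)$ identifies the graphs of $\Sigma$ and $S_{\rm P}$ near the reference points. It leaves $p$ fixed, and both it and its inverse are locally Lipschitz. So it preserves both properties of Definition 2.1, and Theorems 2.1 and 3.1 complete the proof. □
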